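# The Efficiency Bound of Semi-Supervised Learning When Inputs Are Rarely Repeated

Claude

*Autonomous unpublished manuscript*

## Abstract

The known efficiency bound for semi-supervised learning of a discriminative model on a finite input space presumes that every input is labeled many times. We remove this restriction. The input space and its marginal distribution may vary arbitrarily with the sample size, and the unlabeled sample may be unlimited or proportional to the labeled one. We determine the local asymptotic minimax risk, with its exact constant, and show that a single weighted maximum likelihood estimator attains it in all regimes. The new bound is the value of a prediction problem with a stability penalty. As a consequence, imputing with the best possible predictor is in general inefficient. Closed forms are given for logistic regression.

## 1. Introduction

Discrete inputs such as words, user identifiers or survey cells often take at least as many values as there are labeled examples. Unlabeled data reveal how frequent each value is. We ask how much this information is worth for training a discriminative model.

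Sokolovska et al. (2008) answered the question for a fixed finite input space. Knowing the marginal lowers the asymptotic covariance from the sandwich $J^{-1}IJ^{-1}$ to $J^{-1}HJ^{-1}$, where $I$ is the covariance of the score, $H$ its mean conditional covariance given the input, and $J$ the Hessian of the risk. A reweighted likelihood attains this bound. In that limit, however, each input is labeled infinitely often. In their experiment with 220 inputs, the estimator can be worse than supervised training with 50 to 100 labels, and they leave the analysis of small samples open.

The same bound, and its version for a finite unlabeled sample, underlies the later theory (Kawakita & Kanamori, 2013; Chakrabortty & Cai, 2018; Zhang et al., 2019; Xu et al., 2025). It is reached when the conditional mean of the score can be estimated consistently. At the other extreme, when inputs never repeat and no smoothness is assumed, it cannot be reached uniformly (Robins & Ritov, 1997). Between the two, the available results give orders of magnitude. Mou et al. (2022) prove finite-sample local minimax bounds up to constant factors, and Zeng et al. (2024) obtain rates for treatment effects with many categories. In our problem the whole benefit of unlabeled data is a constant factor, so such results cannot measure it.

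Closer in method is the literature that treats cells as random draws from an unknown mixing law. Zhang (2005) gives abstract information bounds for sums of latent variables. Greenshtein and Ritov (2022) apply nonparametric maximum likelihood to samples with empty strata, and Hernández (2026) studies prediction from sparse categories.

In this paper we find the exact bound over the whole intermediate range, and an estimator that attains it on deterministic populations without estimating any mixing law. The main step is to show that every unbiased cell statistic is a leave-one-out augmented estimator, of the kind used by Robins et al. (1994), Wu and Gagnon-Bartsch (2018) and Angelopoulos et al. (2023). This identifies the information bound with an explicit variational problem.

Section 2 states the results, first in a simple case, then in general (Theorem 1), and then for logistic regression. Section 3 compares the estimators numerically. Complete proofs are in the Appendix.

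## 2. Semi-Supervised Estimator

A *problem* $P$ consists of a finite set $\mathcal X$, a marginal $q$, a conditional probability $\eta(y|x)$ on a fixed finite set $\mathcal Y$, and a known feature map $a$ from $\mathcal X$ to a fixed compact metric space $\mathcal A$. The map may be one-to-one. The model has negative log-likelihood $\ell(y|a(x);\theta)$, although any smooth loss is allowed. We write $L_P(\theta)$ for the risk and $\theta(P)$ for its minimizer over $\Theta$.

The learner receives $n$ i.i.d. labeled observations. It also receives either $\lfloor\rho n\rfloor$ independent unlabeled inputs, with $0<\rho<\infty$ fixed, or the marginal $q$ itself, a case that we denote by $\rho=\infty$. Put $\kappa=\rho/(1+\rho)$, with $\kappa=1$ when $\rho=\infty$.

### 2.1. Preliminary: A Simple Case

Let $q$ be known and uniform, with $n/|\mathcal X|\to\lambda$, and consider estimating $\theta=\mathrm P(Y=1)$ from binary labels. Here $I=\theta(1-\theta)$ and $H=\mathrm E_q[\eta(1|X)\eta(0|X)]$. The difference $B=I-H$ is the variance of $\eta(1|X)$.

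It follows from Theorem 1 and Proposition 4 below that, among populations with given limiting values of $\theta$ and $H$, the minimax mean squared error is asymptotically $\bar v/n$, where

$$\bar v(\lambda,H,B)=\Big(\mathrm E\,\frac1{H+B+KB}\Big)^{-1}-\lambda B,\qquad K\sim\mathrm{Poisson}(\lambda).\tag{1}$$

This equals the supervised variance $I$ at $\lambda=0$ and tends to $H$ as $\lambda\to\infty$. It lies strictly between them when $B>0$ and $0<\lambda<\infty$.

Formula (1) describes the worst population with given moments. The general result adapts to the whole distribution of $\eta(\cdot|X)$.

### 2.2. General Discriminative Model

The *profile* $\Pi_n(P)$ of a problem is the law of

$$(a,\lambda,\eta)=\big(a(X),\ nq(X),\ \eta(\cdot|X)\big),\qquad X\sim q,$$

on the compact space $\mathcal A\times[0,\infty]\times\Delta_{\mathcal Y}$, where $\Delta_{\mathcal Y}$ is the simplex. We consider problems $P_n$ whose profiles converge weakly to some $\Pi$. Every sequence of problems has such a subsequence.

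Let $\theta_\star$ minimize the risk under $\Pi$, and let $J$ be the Hessian there. Set $s_y=\nabla_\theta\ell(y|a;\theta_\star)$ and $m=\sum_y\eta_ys_y$, so that

$$I=\mathrm E\sum_y\eta_ys_ys_y^{\mathrm T},\qquad H=I-\mathrm E[mm^{\mathrm T}].$$

The *type* of an input is the part of $(a,\lambda,\eta)$ that the learner sees: $t=a$ if $\rho<\infty$, and $t=(a,\lambda)$ if $\rho=\infty$.

For $\lambda<\infty$, the data on an input are modeled by independent counts. These are $N_y\sim\mathrm{Poisson}(\lambda\eta_y)$ occurrences with label $y$, and $M\sim\mathrm{Poisson}(\rho\lambda)$ unlabeled occurrences. Write $Z=(N,M)$, $K=\sum_yN_y$ and $\hat\lambda=M/\rho$. Let $e_y$ and $e_\circ$ be the unit vectors that increment $N_y$ and $M$. When $\rho=\infty$, take $Z=N$, $\hat\lambda=\lambda$ and $e_\circ=0$. For a function $u(t,Z)$, define

$$\partial u=\sum_y\eta_y\,u(t,Z+e_y)-u(t,Z+e_\circ),\qquad \delta u=\sum_yN_y\,u(t,Z-e_y)-\hat\lambda\,u(t,Z-e_\circ).\tag{2}$$

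If $u$ is a prediction, then $\partial u$ is its expected change when one more occurrence of the input receives a label. The statistic $\delta u$ is observable and has mean zero, by the Poisson identity of Chen (1975).

The efficiency bound is expressed through the symmetric matrix $V$ such that, for all $c\in\mathbb R^p$,

$$c^{\mathrm T}Vc=c^{\mathrm T}V_0\,c+\kappa\inf_u\mathrm E\Big[\big\{(u(t,Z)-c^{\mathrm T}m)^2+\kappa\lambda(\partial u)^2\big\}\mathbf 1\{\lambda<\infty\}\Big].\tag{3}$$

Here $V_0=H+(1-\kappa)(I-H)$ is the classical bound, and $u$ ranges over measurable real functions. The infimum is a squared distance to a linear subspace, so it is quadratic in $c$.

**The estimator.** To make the counts independent, put $n'=n-n^{2/3}$ and retain a Poisson$(n')$ number of labeled observations. If $\rho<\infty$, also retain a Poisson$(\rho n')$ number of unlabeled ones. The output is arbitrary in the exponentially unlikely event that too few are available. Input $x$ then has counts $Z_x$ as above, with $\lambda_x=n'q(x)$.

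Let $\mathcal F$ be the space of functions $f(t,Z)$ that are continuous in $t$ and vanish when $K+\hat\lambda$ exceeds some bound. Fix a dictionary $f_1,f_2,\ldots$ in $\mathcal F$ such that each $f\in\mathcal F$ is a uniform limit of linear combinations sharing one such bound. Indicators of count vectors, multiplied by a countable dense family of compactly supported functions of $t$, will do. Rescale each $f_k$ so that, for all $(a,\lambda,\eta)$,

$$(1+K+\hat\lambda)\,|\delta f_k|\ \text{ is at most }1\text{ and has second moment at most }\lambda.\tag{4}$$

With $d=\lceil\log n\rceil$, let $w_x=(\delta f_k(t_x,Z_x))_{k\le d}$ and

$$\bar w=\frac1{n'}\sum_xw_x,\qquad \hat\Gamma=\frac1{n'}\sum_xw_xw_x^{\mathrm T}+\frac1d\,\mathrm{Id}.$$

The estimator minimizes a weighted loss over the retained labeled observations:

$$\hat\theta^s_n=\arg\min_{\theta\in\Theta}\sum_i\gamma_{X_i}\,\ell(Y_i|a(X_i);\theta),\qquad \gamma_x=\Big(1-\kappa+\frac{\kappa}{K_x}+\frac{\kappa\hat\lambda_x}{K_x+1}\Big)\big(1-w_x^{\mathrm T}\hat\Gamma^{-1}\bar w\big).\tag{5}$$

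The first factor, which we call the base weight, makes the criterion unbiased. The second is a calibration factor in the sense of Deville and Särndal (1992).

**Theorem 1** *Assume that (i) $\Theta\subset\mathbb R^p$ is compact and convex; (ii) $\ell$ and its first two derivatives in $\theta$ are continuous in $(a,\theta)$; (iii) $\Pi_n(P_n)\to\Pi$; (iv) $\theta_\star$ is the unique minimizer under $\Pi$ and is interior, with $J$ nonsingular. Let $W$ be positive semidefinite, and write $\|\theta\|_W^2=\theta^{\mathrm T}W\theta$.*

*(a) The estimator (5) satisfies*

$$\limsup_n\ n\,\mathrm E_{P_n}\|\hat\theta_n^s-\theta(P_n)\|_W^2\le\operatorname{trace}\{WJ^{-1}VJ^{-1}\}.$$

*(b) For every neighborhood $\mathcal N$ of $\Pi$ and all $\Theta$-valued estimators $\tilde\theta_n$,*

$$\liminf_n\ \sup_{P:\,\Pi_n(P)\in\mathcal N}\ n\,\mathrm E_P\|\tilde\theta_n-\theta(P)\|_W^2\ge\operatorname{trace}\{WJ^{-1}VJ^{-1}\}.$$

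*When $\rho=\infty$, the supremum may be restricted to problems with the same input space, features and marginal as $P_n$.*

The estimators in (b) need not be unbiased or regular. No smoothness or positivity is required of $\eta$. The weights in (5) depend neither on $\Pi$ nor on $\ell$, so one weighted sample is efficient for all models built on the same features. The weights are positive with probability tending to one, in which case a convex loss gives a convex criterion.

When $\mathcal A$ is finite and $\rho<\infty$, Lemma 6 below shows that $V$ is continuous in the profile. For estimating a proportion, (a) and compactness then give a guarantee over all problems at once:

$$\limsup_n\ \sup_P\big\{n\,\mathrm E_P(\hat\theta^s_n-\theta(P))^2-V(\Pi_n(P))\big\}\le0.$$

Theorem 1 also determines the logarithmic risk.

**Corollary 2** *Both parts of Theorem 1 hold with $\|\theta-\theta(P)\|_W^2$ replaced by the excess risk $L_P(\theta)-L_P(\theta(P))$, and with right-hand side $\frac12\operatorname{trace}\{VJ^{-1}\}$.*

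To interpret (3), subtract $\kappa\sum_x\delta u(t_x,Z_x)$ from the total score. The result is the augmented estimator in which each observation receives the prediction $u$ computed from the other occurrences of its input. Its variance is the objective in (3), which contains both the prediction error and a penalty for sensitivity to a single label.

**Proposition 3** *(a) We have $V_0\preceq V\preceq I$. Moreover, $V=V_0$ if and only if $m$ is almost surely a function of $t$ on $\{\lambda<\infty\}$.*

*(b) Unless $c^{\mathrm T}m$ is almost surely a function of $t$ on $\{0<\lambda<\infty\}$, the best predictor $u=\mathrm E[c^{\mathrm T}m\,|\,t,Z,\lambda<\infty]$ does not attain the infimum in (3).*

For a fixed problem, $\lambda=\infty$, and we recover the bound of Sokolovska et al. (2008). When $\eta$ is a function of the features, we recover the usual semiparametric bound. When $\lambda=0$ and there are no features, $V=I$, as in Robins and Ritov (1997).

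### 2.3. Application to Logistic Regression

Let $\rho=\infty$, $\mathcal Y=\{0,1\}$ and $\ell(y|a;\theta)=\log(1+\mathrm e^{\theta^{\mathrm T}a})-y\theta^{\mathrm T}a$. Define the noise within inputs, and the dispersion between inputs of the same type, by

$$H_t=\mathrm E[\eta_1(1-\eta_1)\,|\,t],\qquad B_t=\mathrm{Var}(\eta_1\,|\,t).$$

Extend (1) by $\bar v(\infty,H,B)=H$ and $\bar v(\lambda,0,0)=0$.

**Proposition 4** *We have*

$$\mathrm E\big[(H_t+\mathrm e^{-\lambda}B_t)\,aa^{\mathrm T}\big]\preceq V\preceq\mathrm E\big[\bar v(\lambda,H_t,B_t)\,aa^{\mathrm T}\big].$$

*The upper bound is an equality when the law of $\eta_1$ given $t$ is a Beta law or a weak limit of Beta laws. It is therefore the exact worst case given the first two conditional moments. In particular, if the Bayes error under $\Pi$ is zero, then*

$$V=\mathrm E\Big[\frac{\lambda}{\mathrm e^\lambda-1}\,B_t\,aa^{\mathrm T}\Big].$$

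The statistic behind the upper bound uses the credibility weights of Bühlmann and Straub (1970).

Sokolovska et al. (2008) observed that unlabeled data help most when the Bayes error is small. Proposition 4 shows that the benefit then also arrives sooner. For fixed $H,B>0$, the gap $\bar v-H$ is asymptotic to $H/\lambda$ as $\lambda\to\infty$, whereas for $H=0$ it decays exponentially.

## 3. A Numerical Comparison

We return to the case of Section 2.1, with a Beta profile and a Poisson sample size. The estimator of Sokolovska et al. (2008) averages the cell means over the occupied cells. By the delta method, its asymptotic variance is

$$H\,\mathrm E[K|K>0]\,\mathrm E[K^{-1}|K>0]+B\,\frac{\lambda}{\mathrm e^\lambda-1}.$$

For the best predictor, put $k_0=H/B$. Then $\mathrm E[(u-m)^2|K]=Bk_0/(k_0+K)$ and $\partial u=(m-u)/(k_0+K+1)$, which can be substituted in (3). At $\lambda=1$, these formulas give the following variances relative to supervised training.

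| $H/I$ | Classical bound | Sokolovska et al. | Augmented, best predictor | Optimum $V$ |
|---|---|---|---|---|
| 1 | 1 | 1.213 | 1 | 1 |
| 1/2 | 0.5 | 0.898 | 0.875 | 0.859 |
| 0 | 0 | 0.582 | 0.736 | 0.582 |

In the last two rows, the classical bound is far below what any method can guarantee. The estimator of Sokolovska et al. is optimal for noiseless labels, where it is the mean over distinct units of Basu (1958). It loses to supervised training when noise dominates. For nonuniform $q$ it has a further defect: its criterion estimates the risk under the distorted weights $q(x)\{1-(1-q(x))^n\}$.

## 4. Conclusion

We have determined the first-order value of unlabeled data for a discriminative model at every ratio between the number of labels and the number of inputs. The value is given by (3), and a weighted likelihood attains it.

The result is asymptotic, and it keeps the parameter dimension and the label set fixed. For well-specified models it gives $V=I$, so it does not explain the gain at very small $n$ reported for such models by Sokolovska et al. (2008). Growing parameter dimension and structured label spaces are not covered.

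## Appendix: Proofs

In Sections A.1–A.3, $s\in\mathbb R^{\mathcal Y}$ is a fixed vector, which stands for $(c^{\mathrm T}s_y)_y$. For $\omega=(\lambda,\eta)$, put

$$m=\sum_y\eta_ys_y,\qquad\sigma^2=\sum_y\eta_y(s_y-m)^2,\qquad S=\sum_yN_ys_y,\qquad\xi=\lambda m=\mathrm E_\omega S.$$

Let $\varphi_u(\omega)=\mathrm E_\omega[(u-m)^2+\kappa\lambda(\partial u)^2]$, with $\varphi_u=0$ at $\lambda=\infty$.

Let $\mathcal G$ be the set of laws of $\omega$ on $[0,\infty]\times\Delta_{\mathcal Y}$, restricted when $\rho=\infty$ to laws under which $\lambda$ is constant. It is weakly compact. Define

$$v(s,G)=\mathrm E_G[\sigma^2+(1-\kappa)m^2]+\kappa\inf_u\mathrm E_G\,\varphi_u.\tag{6}$$

As an infimum of linear functionals, $v$ is concave in $G$ (for fixed $\lambda$ if $\rho=\infty$).

Call $G\in\mathcal G$ *regular* if $\lambda$ stays in a compact subset of $(0,\infty)$, $\eta$ is almost surely interior, and the support of $G$ has nonempty interior. When $\rho=\infty$, this last interior is taken within $\{\lambda\}\times\Delta_{\mathcal Y}$. Regular laws are dense in $\mathcal G$.

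### A.1. Unbiased Statistics of One Input

**Lemma 5** *(a) If $u$ is bounded and $\lambda<\infty$, then $\mathrm E_\omega\delta u=0$ and*

$$\mathrm E_\omega(S-\kappa\delta u-\xi)^2=\lambda\{\sigma^2+(1-\kappa)m^2+\kappa\varphi_u(\omega)\}.\tag{7}$$

*(b) Let $G$ be regular, and let $U(Z)$ satisfy $\mathrm E_\omega U^2<\infty$ and $\mathrm E_\omega U=0$ for $G$-almost every $\omega$. Then $U=\kappa\delta u$ for a function $u(Z)$ that satisfies (7) for $G$-almost every $\omega$.*

*Proof.* Let $\nu$ be the vector of Poisson means of $Z$, and suppose first that all are positive. For $U\in L^2(\mathrm P_\omega)$, the function

$$\tilde U(\nu')=\sum_zU(z)\prod_i\mathrm e^{-\nu_i'}(\nu_i')^{z_i}/z_i!$$

is entire and determines $U$. We use the Fock representation of Poisson functionals (see Last & Penrose, 2011), which here is the expansion in Charlier polynomials. It states that the map from $U$ to $F(\zeta)=\tilde U(\nu+\sqrt\nu\,\zeta)$, with products taken componentwise, is an isometry from $L^2(\mathrm P_\omega)$ onto the power series with

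$$\|F\|^2=\sum_j j!\,|F_j|^2<\infty.$$

This is the $L^2$ norm of the standard complex Gaussian measure, so it is invariant under rotations. Rotating a real vector $l$ onto the first axis and comparing coefficients gives

$$\|(l\cdot\zeta)F\|^2=|l|^2\|F\|^2+\|l\cdot\nabla F\|^2.\tag{8}$$

It also shows that $l'\cdot\zeta$ is orthogonal to $(l\cdot\zeta)F$ whenever $l'\perp l$.

Let $\Lambda_0(\nu')=\sum_y\nu'_y-\nu'_\circ/\rho$, or $\sum_y\nu'_y-\lambda$ if $\rho=\infty$. Directly from the series, $\widetilde{\delta u}=\Lambda_0\tilde u$. Since $\Lambda_0(\nu)=0$, we have $\mathrm E_\omega\delta u=0$ and $\Lambda_0(\nu+\sqrt\nu\zeta)=l\cdot\zeta$, where

$$l_y=\sqrt{\nu_y},\qquad l_\circ=-\sqrt{\nu_\circ}/\rho,\qquad |l|^2=\lambda/\kappa.$$

The coordinate $\circ$ is absent if $\rho=\infty$. Forward differences of $u$ correspond to derivatives of $\tilde u$, so $l\cdot\nabla$ corresponds to $\lambda\partial$.

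If $F$ is the image of $u$, then the image of $S-\kappa\delta u-\xi$ is

$$l'\cdot\zeta-\kappa(l\cdot\zeta)(F-m),\qquad l'=\big((\sqrt{\nu_y}s_y)_y,\,0\big)-\kappa m\,l.$$

Here $l'\cdot l=0$ and $|l'|^2=\lambda\{\sigma^2+(1-\kappa)m^2\}$, so (8) gives (7). For bounded $u$, both claims of (a) extend to vanishing means by continuity.

In (b), $\tilde U$ vanishes on the mean vectors corresponding to the support of $G$. These contain a relatively open subset of the real hyperplane $\{\Lambda_0=0\}$. Hence $\tilde U$ vanishes on the complex hyperplane, and $\tilde U/(\kappa\Lambda_0)$ is entire. For almost every $\omega$, (8) shows that this quotient and its derivative along $l$ have finite norm. The quotient therefore equals $\tilde u$ for some $u\in L^2(\mathrm P_\omega)$. It does not depend on $\omega$, so neither does $u$. Uniqueness of the transform gives $U=\kappa\delta u$, and the computation above gives (7). ∎

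### A.2. Approximation and Continuity

Let $u^0=S/(K+1)$. This function is bounded, with $\mathrm E_\omega[(u^0-m)^2|K]=O(1/(K+1))$ and $\partial u^0=(m-u^0)/(K+2)$. Consequently

$$\varphi_{u^0}=O(\min\{1,1/\lambda\}).\tag{9}$$

If $f$ is finitely supported, or belongs to $\mathcal F$, it follows that $\varphi_{u^0+f}$ is jointly continuous in $(s,a,\omega)$, including at $\lambda=\infty$.

**Lemma 6** *(a) In (3), one may restrict $u$ to $u^0+f$ with $f$ in the span of the dictionary. In (6), one may restrict $u$ to $u^0+f$ with $f$ finitely supported. If $G_t$ is the law of $\omega$ given $t$, then*

$$c^{\mathrm T}Vc=\mathrm E\,v\big((c^{\mathrm T}s_y)_y,G_t\big).\tag{10}$$

*(b) The function $v$ is continuous on $\mathbb R^{\mathcal Y}\times\mathcal G$.*

*Proof.* (a) The objective is continuous for the norm whose square is $\mathrm E[f^2+\lambda(\partial f)^2;\lambda<\infty]$. If $u$ has a finite objective, then $f=u-u^0$ has finite norm.

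We first truncate $f$. If $\rho<\infty$, then

$$\partial(f\mathbf 1\{K+M\le k\})=\mathbf 1\{K+M<k\}\,\partial f.$$

If $\rho=\infty$, first multiply by $\mathbf 1\{\lambda\le\Lambda\}$, which commutes with $\partial$, and then use

$$\partial(f\mathbf 1\{K\le k\})=\mathbf 1\{K<k\}\,\partial f-\mathbf 1\{K=k\}f.$$

In both cases the truncations converge in norm, by dominated convergence.

Jensen's inequality and the Poisson identity give $\lambda\mathrm E_\omega(\partial f)^2\le2\mathrm E_\omega[(K+\hat\lambda)f^2]$. For functions with a common bounded support, $L^2$ approximation therefore suffices, and the dictionary provides it. The same truncation applies to (6).

In (10), the inequality $\ge$ follows by conditioning on $t$. For the converse, enumerate the finitely supported rational $f$, and choose for each $t$ the first that is within $\varepsilon$ of the infimum. This choice is measurable.

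(b) By (a), $v$ is an infimum of continuous functions, hence upper semicontinuous.

For lower semicontinuity, let $(s_j,G_j)\to(s,G)$, and let $u_j$ be within $1/j$ of the infimum for $(s_j,G_j)$. If $\rho=\infty$ and $\lambda=\infty$ under $G$, the limiting infimum is zero and there is nothing to prove. We exclude this case.

Let $p_\omega(z)$ be the probability of the count vector $z$, set to zero at $\lambda=\infty$. Both $p_\omega(z)$ and $\lambda p_\omega(z)$ are continuous in $\omega$. Put $p_j(z)=\mathrm E_{G_j}p_\omega(z)$. The objectives are bounded, so $p_j(z)u_j(z)^2=O(1)$.

Write $u_j=u_j'+u_j''$, where $u_j'$ is the restriction of $u_j$ to those $z$ with $\mathrm E_Gp_\omega(z)>0$. Any subsequence has a further subsequence along which $u_j'$ converges pointwise, say to $u$. For every $z$ we also have $p_j(z)|u_j''(z)|\to0$.

Fix $z$. The quantities $\lambda\eta_yp_\omega(z)$ and $\lambda p_\omega(z)$ are bounded by constant multiples of $p_\omega(z+e_y)$ and $p_\omega(z+e_\circ)$, respectively. Hence

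$$\mathrm E_{G_j}\big[\lambda p_\omega(z)\,|\partial u_j''(z)|\big]\to0.$$

Since $\partial u_j'(z)$ is bounded and $(\partial u_j)^2\ge(\partial u_j')^2+2\,\partial u_j'\,\partial u_j''$, the lower limit of the penalty at $z$ is at least the penalty of $u$ at $z$ under $G$. The squared-error term at $z$ converges if $\mathrm E_Gp_\omega(z)>0$, and otherwise its value under $G$ is zero. Fatou's lemma for the sum over $z$ completes the proof. ∎

### A.3. Duality

For regular $G$, let $G^\circ(d\omega)=\bar\lambda\,\lambda^{-1}G(d\omega)$, where $\bar\lambda$ makes $G^\circ$ a probability. This undoes the size bias of the profile. Draw $\omega\sim G^\circ$, and then $Z$. For bounded $h(\omega)$ of mean zero, put

$$D(h)=\mathrm E\,\mathrm{Var}(\xi|Z)+2\,\mathrm E\,\mathrm{Cov}(\xi,h|Z)-\mathrm E\big(\mathrm E[h|Z]\big)^2.$$

**Lemma 7** *We have $\sup_hD(h)\ge\bar\lambda\,v(s,G)$.*

*Proof.* The first step is the usual projection for mixture models (Bickel et al., 1993; Zhang, 2005). Let $R=S-\mathrm E[\xi|Z]$. Since $\mathrm E[S|\omega]=\xi$,

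$$\mathrm E\,\mathrm{Cov}(\xi,h|Z)=\mathrm E\big[R\,\mathrm E[h|Z]\big].$$

Let $R'$ be the projection of $R$ on the closed span of the variables $\mathrm E[h|Z]$, and let $U=R-R'$. Then

$$\sup_hD(h)=\mathrm E\,\mathrm{Var}(\xi|Z)+\mathrm ER'^2=\mathrm E(S-U-\xi)^2.$$

The variable $U$ is centered and orthogonal to every $h$, so $\mathrm E_\omega U=0$ almost surely. By Lemma 5(b), the last expression equals $\bar\lambda\,\mathrm E_G[\sigma^2+(1-\kappa)m^2+\kappa\varphi_u]$ for some $u$. ∎

### A.4. Proof of Theorem 1(a)

Since $\Theta$ is compact, events of probability $o(1/n)$ can be ignored. Replacing $n$ by $n'$ leaves the limiting profile unchanged. We therefore work with independent Poisson counts and write $n$ for $n'$. The minimizers $\theta_n=\theta(P_n)$ converge to $\theta_\star$.

*Base weights.* A direct calculation gives

$$r:=S-\kappa\delta u^0=S\Big(1-\kappa+\frac\kappa K+\frac{\kappa\hat\lambda}{K+1}\Big),$$

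with $r=0$ if $K=0$. Thus $\mathrm E_\omega r=\xi$.

We claim that $\mathrm E_\omega(r-\xi)^4=O(\lambda+\lambda^2)$. For $\lambda\le1$, this follows from $|r|=O(K+\hat\lambda)\mathbf 1\{K>0\}$. For $\lambda>1$, it follows from $\mathrm E_\omega(u^0-m)^4=O(\lambda^{-2})$, the independence of $\hat\lambda$ and $N$, and the decomposition

$$r-\xi=(1-\kappa)(S-\xi)+\kappa\{S/K+\hat\lambda(u^0-m)+m(\hat\lambda-\lambda)\},\qquad 0/0=0.$$

Since $\sum_x\lambda_x=n$, the base-weighted mean of any bounded function of $(a,y)$ is unbiased, with fourth central moment $O(n^{-2})$.

*Calibration.* Let $r_x$ be formed from the scores $c^{\mathrm T}\nabla_\theta\ell(y|a(x);\theta_n)$. Put

$$\bar r=\frac1n\sum_xr_x,\qquad\hat g=\frac1n\sum_xw_xr_x,\qquad g=\mathrm E\hat g,\qquad\Gamma=\mathrm E\hat\Gamma.$$

Then $\mathrm E\bar r=0$ and $\mathrm E\bar w=0$. The derivative in direction $c$ at $\theta_n$ of the criterion (5), divided by $n$, is $\bar r-\hat g^{\mathrm T}\hat\Gamma^{-1}\bar w$.

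By (4), the random part of each entry of $n\bar w$, $n\hat g$ and $n\hat\Gamma$ is a sum of independent bounded variables with total variance $O(n)$. By Bernstein's inequality, all entries of $\bar w$, $\hat g$ and $\hat\Gamma$ are within $n^{-1/2}\log n$ of their means, with probability $1-o(1/n)$.

The entries of $g$ are $O(1)$, by (4) and because $r_x=0$ unless $K_x>0$. The inverses of $\Gamma$ and $\hat\Gamma$ have norm at most $d$. On the event above, all calibration factors are therefore $1+o(1)$ uniformly, and

$$\bar r-\hat g^{\mathrm T}\hat\Gamma^{-1}\bar w=\bar r-\beta_n^{\mathrm T}\bar w+o(n^{-1/2}),\qquad\beta_n=\Gamma^{-1}g.\tag{11}$$

By independence across inputs, $\beta_n$ minimizes $n\mathrm E(\bar r-\beta^{\mathrm T}\bar w)^2+|\beta|^2/d$. Compare it with the fixed coefficients of $\kappa f$, where $f$ is in the span of the dictionary. Identity (7), weak convergence and the continuity of $\varphi_{u^0+f}$ give

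$$\limsup_n\ n\,\mathrm E(\bar r-\beta_n^{\mathrm T}\bar w)^2\le\mathrm E_\Pi\big[\sigma^2+(1-\kappa)m^2+\kappa\varphi_{u^0+f}\big].\tag{12}$$

By Lemma 6(a), the infimum of the right-hand side over $f$ is $c^{\mathrm T}Vc$.

*The minimizer.* As $\theta$ varies, the functions $\ell$ and $\nabla^2_\theta\ell$ form compact sets for the uniform norm in $(a,y)$. Apply the fourth-moment bound to finite nets and to the constant function, and use the positivity of the base weights. For any fixed tolerance, the normalized criterion and its Hessian are then uniformly within that tolerance of their counterparts under $\Pi$, with probability $1-o(1/n)$.

On this event $\hat\theta_n^s$ is interior and close to $\theta_\star$. By Taylor's formula, $\hat\theta_n^s-\theta_n$ equals $-\bar J^{-1}$ times the gradient at $\theta_n$, with $\bar J$ as close to $J$ as desired. Since (11) and (12) hold for every $c$, the result follows. ∎

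### A.5. Proof of Theorem 1(b)

We bound the Bayes risk under a prior on problems. We give the learner Poisson samples at scale $n+n^{2/3}$, and again write $n$ for this scale. Under the prior below, these samples contain the required numbers of observations with probability $1-o(1/n)$.

*The prior.* Fix $\varepsilon>0$ and a small mesh $\mu$. We construct $O(n)$ *random cells*. Each has a regular law $G_x$, and its parameter $\omega_x$ is drawn independently from $G_x^\circ$.

If $\rho<\infty$, split $\mathcal A$ into finitely many bins of diameter at most $\mu$. For each bin $b$ with $\Pi(b)>0$, choose a regular $G_b$ within weak distance $\mu$ of the law of $\omega$ given $a\in b$. Create $\lfloor n\Pi(b)/\bar\lambda_b\rfloor$ inputs with law $G_b$ and a common feature in $b$. These are the random cells. Set $q(x)=\lambda_x/\sum_{x'}\lambda_{x'}$.

If $\rho=\infty$, keep the inputs, features and marginal of $P_n$, and proceed as follows.

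- Choose a large $\Lambda$ with $\Pi(\lambda=\Lambda)=0$. Inputs with $\lambda_x>\Lambda$ are called *heavy* and keep their conditional probabilities.
- Split $\mathcal A\times[0,\Lambda]$ into finitely many $\Pi$-continuity bins of diameter at most $\mu$.
- Within each bin, merge the inputs with $\lambda_x<\mu$ into blocks whose total rate lies in $[\mu,2\mu]$. Inputs in a block share one $\eta$. The label counts of the block are then sufficient, and it acts as one cell whose score is the $q$-average of its members' scores.
- The blocks and the remaining non-heavy inputs are the random cells. Their $\eta$ is drawn from one regular law per bin, within distance $\mu$ of the law of $\eta$ given the bin.
- Bins of $\Pi$-measure zero, and one incomplete block per bin, are left unchanged. Their total mass is $o(1)$.

In both cases, Hoeffding's inequality shows that the random profile concentrates at a deterministic $\Pi'$. It lies in any given neighborhood of $\Pi'$ with probability $1-o(1/n)$. Moreover, $\Pi'\to\Pi$ as $\mu\to0$. We may thus assume that $\Pi'$ is interior to $\mathcal N$, and that its minimizer $\theta'$ and Hessian $J'$ are as close to $\theta_\star$ and $J$ as desired.

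Let $\theta_n^0$ minimize the prior mean of

$$\tilde L(\theta)=\frac1n\sum_x\lambda_x\sum_y\eta(y|x)\,\ell(y|a(x);\theta),$$

so that $\theta_n^0\to\theta'$. From now on, scores are evaluated at $\theta^0_n$. Write $J'^{-1}WJ'^{-1}=\sum_{j\le p}c_jc_j^{\mathrm T}$. Let $s_{x,j}$ be the score vector of cell $x$ in direction $c_j$, with corresponding $m_{x,j}$, $\sigma^2_{x,j}$ and $\xi_{x,j}$.

For $\Lambda$ large and $\mu$ small,

$$\liminf_n\Big\{\frac1n\sum_{x\text{ random}}\bar\lambda_x\,v(s_{x,j},G_x)+\sum_{x\text{ heavy}}q(x)\sigma_{x,j}^2\Big\}\ge c_j^{\mathrm T}Vc_j-\varepsilon.\tag{13}$$

To see this, start from (10). By (9), the heavy inputs lose only $O(1/\Lambda)$. On each bin, uniform continuity of $v$ lets us freeze the type. Concavity shows that replacing the conditional laws by their average can only increase $v$. Uniform continuity then lets us pass to the regular laws, block rates and scores actually used.

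*The perturbation.* By Lemma 7, choose bounded centered functions $h_{x,j}$ with

$$D_x(h_{x,j})\ge\bar\lambda_x\{v(s_{x,j},G_x)-\varepsilon\}.$$

These can be taken from a finite list that does not depend on $n$. Indeed, within a bin the score, and the rate if $\rho=\infty$, range over a compact set. On this set $v$ is continuous, and so is $D(h)$ for each fixed $h$.

Draw $\alpha\in[-A,A]^p$ with independent coordinates of density $A^{-1}\cos^2(\pi\alpha_j/2A)$. Each has Fisher information $\pi^2/A^2$. Given $\alpha$:

- Multiply the law $G_x^\circ$ of each random cell by $1+n^{-1/2}\sum_j\alpha_jh_{x,j}$.
- For each heavy input, multiply $\eta(y|x)$ by $1+n^{-1/2}\sum_j\alpha_j\{s_{x,j}(y)-m_{x,j}\}$.

The profile still concentrates at $\Pi'$.

*The Bayes risk.* Put

$$\psi=\sqrt n\,\nabla\tilde L(\theta_n^0),\qquad\psi_j=c_j^{\mathrm T}\psi=n^{-1/2}\sum_x\xi_{x,j},\qquad\hat\psi_j=\mathrm E[\psi_j\,|\,\text{data},\alpha].$$

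Let $\dot\ell_j$ be the derivative in $\alpha_j$ of the joint log-density of the data and $\alpha$. For a bounded statistic $T$, integration by parts as in the van Trees inequality (Gill & Levit, 1995) gives $\mathrm E[(T-\hat\psi_j)\dot\ell_j]=\mathrm E[\partial\hat\psi_j/\partial\alpha_j]$. Hence

$$\mathrm E(T-\psi_j)^2\ge\mathrm E\,\mathrm{Var}(\psi_j|\text{data},\alpha)+2\,\mathrm E\frac{\partial\hat\psi_j}{\partial\alpha_j}-\mathrm E\dot\ell_j^{\,2}.\tag{14}$$

Given $\alpha$, the cells are independent. The right-hand side is therefore a sum over cells, minus $\pi^2/A^2$.

For a random cell, the derivative of the posterior mean of $\xi_{x,j}$ is $n^{-1/2}\mathrm{Cov}(\xi_{x,j},h_{x,j}|Z_x)+O(1/n)$. Its score is $n^{-1/2}\mathrm E[h_{x,j}|Z_x]+O(1/n)$. Its contribution is thus $D_x(h_{x,j})/n+O(n^{-3/2})$, uniformly in $x$.

A heavy input contributes $2q(x)\sigma_{x,j}^2$ through the derivative, and $-q(x)\sigma^2_{x,j}(1+o(1))$ through the information. By (13),

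$$\liminf_n\ \mathrm E(T-\psi_j)^2\ge c_j^{\mathrm T}Vc_j-2\varepsilon-\pi^2/A^2.\tag{15}$$

Finally, $\theta(P)$ minimizes $\tilde L$. We have $\mathrm E|\psi|^2=O(1)$ and $|\psi|=O(\sqrt n)$. Concentration of the profile and Taylor's formula then give

$$\sqrt n\,(\theta(P)-\theta_n^0)+J'^{-1}\psi\to0\quad\text{in }L^2.$$

Apply (15) to $T=-\sqrt n\,c_j^{\mathrm T}J'(\tilde\theta_n-\theta_n^0)$ and sum over $j$. The lower limit of the scaled Bayes risk is at least

$$\operatorname{trace}\{WJ'^{-1}VJ'^{-1}\}-p(2\varepsilon+\pi^2/A^2).$$

Problems with profile outside $\mathcal N$ contribute $o(1)$. Letting $A\to\infty$, and then $\varepsilon,\mu\to0$, proves the claim. ∎

### A.6. Proofs of the Remaining Statements

*Corollary 2.* The upper bound follows from Section A.4 with $W=J$ and a Taylor expansion of $L_{P_n}$.

For the lower bound, fix $\varepsilon>0$ and a small ball around $\theta_\star$. Replace $\tilde\theta_n$ by $\theta_\star$ whenever it falls outside the ball, and call the result $\tilde\theta_n'$. If $\mathcal N$ is small enough, the excess risk of $\tilde\theta_n$ is at least $(\frac12-\varepsilon)\|\tilde\theta_n'-\theta(P)\|_J^2$ throughout $\mathcal N$. Inside the ball, this is Taylor's formula. Outside it, the excess risk is bounded away from zero, while $\theta(P)$ is arbitrarily close to $\theta_\star$. Now apply Theorem 1(b). ∎

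*Proposition 3.* (a) The infimum in (3) is nonnegative, and $u=0$ gives $V\preceq I$. If $m$ is a function of $t$ on $\{\lambda<\infty\}$, then taking $u=c^{\mathrm T}m$ makes the objective zero. Conversely, suppose that the infimum is zero. The event $Z=0$ has positive probability whenever $\lambda<\infty$, so its squared-error term forces $c^{\mathrm T}m$ to be a function of $t$ there.

(b) Let $u$ be the best predictor, and assume that its objective is finite, since otherwise there is nothing to prove. Replacing $u$ by $(1-\varepsilon)u$ changes the squared error by $O(\varepsilon^2)$ and multiplies the penalty by $(1-\varepsilon)^2$. So $u$ can be optimal only if its penalty vanishes.

Condition on $t$, and reweight the law of $\omega$ by $\lambda p_\omega(0)$. Under this law, writing $m$ for $c^{\mathrm T}m$,

$$\partial u(0)=\sum_y\eta_y\frac{\mathrm{Cov}(m,\eta_y)}{\mathrm E\eta_y},\qquad\mathrm{Cov}(m,\partial u(0))=\sum_y\frac{\mathrm{Cov}(m,\eta_y)^2}{\mathrm E\eta_y},$$

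where labels with $\mathrm E\eta_y=0$ are omitted. If the penalty vanishes, all the covariances vanish. Since $m$ is linear in $\eta$, it is then constant given $t$ on $\{0<\lambda<\infty\}$. ∎

*Proposition 4.* When $\kappa=1$, $v(s,G)$ is quadratic in $s$ and unchanged by adding a constant to $s$. By (10), it suffices to study $v$ for $s_y=y$. Drop the index $t$ and write $\bar m=\mathrm E_Gm$. The cases $\lambda\in\{0,\infty\}$ and $H+B=0$ are immediate.

The term $Z=0$ in (6) gives $v\ge H+\mathrm e^{-\lambda}B$.

For the upper bound, Lemma 6(b) lets us assume that $G$ is regular. Put

$$Q=\Big(\mathrm E\frac1{H+B+KB}\Big)^{-1},\qquad T=\lambda\bar m+Q\,\frac{S-K\bar m}{H+KB}.$$

The Poisson identity gives $\mathrm E[K/(H+KB)]=\lambda/Q$, so $\mathrm E_\omega T=\xi$ for every $\eta$. Since $\mathrm E[(S-K\bar m)^2|K]=K(H+KB)$,

$$\mathrm E(T-\xi)^2=\lambda Q-\lambda^2B=\lambda\bar v.$$

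Lemma 5(b), applied to $U=S-T$, yields $v\le\bar v$.

For a Beta law, $\mathrm E[m-\bar m|Z]=B(S-K\bar m)/(H+KB)$. Thus $T$ is the conditional expectation given $Z$ of a function of $\eta$. It follows that $T-\xi$ is orthogonal to every square-integrable statistic whose mean is zero for all $\eta$. For bounded $u$, the statistic $S-\delta u-T$ is of this kind, so

$$\mathrm E(S-\delta u-\xi)^2\ge\mathrm E(T-\xi)^2.$$

By (7) and Lemma 6(a), $v=\bar v$. The equality extends to weak limits by Lemma 6(b).

Beta laws and their limits realize all possible first two moments on $[0,1]$, and they include all laws on $\{0,1\}$. For the latter, $H=0$, and (1) equals $B\lambda/(\mathrm e^\lambda-1)$. ∎

## References

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., & Zrnic, T. (2023). Prediction-powered inference. *Science*, *382*.

Basu, D. (1958). On sampling with and without replacement. *Sankhyā*, *20*.

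Bickel, P. J., Klaassen, C. A. J., Ritov, Y., & Wellner, J. A. (1993). *Efficient and adaptive estimation for semiparametric models*. Johns Hopkins University Press.

Bühlmann, H., & Straub, E. (1970). Glaubwürdigkeit für Schadensätze. *Mitteilungen der Vereinigung Schweizerischer Versicherungsmathematiker*, *70*.

Chakrabortty, A., & Cai, T. (2018). Efficient and adaptive linear regression in semi-supervised settings. *Annals of Statistics*, *46*.

Chen, L. H. Y. (1975). Poisson approximation for dependent trials. *Annals of Probability*, *3*.

Deville, J.-C., & Särndal, C.-E. (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association*, *87*.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, *1*.

Greenshtein, E., & Ritov, Y. (2022). Generalized maximum likelihood estimation of the mean of parameters of mixtures, with applications to sampling and to observational studies. *Electronic Journal of Statistics*, *16*.

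Hernández, D. G. (2026). When is simple target encoding optimal? Moment exactness for sparse categorical features, and the limits of estimating their information. arXiv:2611.37578.

Kawakita, M., & Kanamori, T. (2013). Semi-supervised learning with density-ratio estimation. *Machine Learning*, *91*.

Last, G., & Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probability Theory and Related Fields*, *150*.

Mou, W., Wainwright, M. J., & Bartlett, P. L. (2022). Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

Robins, J. M., & Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, *16*.

Robins, J. M., Rotnitzky, A., & Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, *89*.

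Sokolovska, N., Cappé, O., & Yvon, F. (2008). The asymptotics of semi-supervised learning in discriminative probabilistic models. *ICML*.

Wu, E., & Gagnon-Bartsch, J. A. (2018). The LOOP estimator: Adjusting for covariates in randomized experiments. *Evaluation Review*, *42*.

Xu, Z., Witten, D., & Shojaie, A. (2025). A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.

Zeng, Z., Balakrishnan, S., Han, Y., & Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv preprint.

Zhang, A., Brown, L. D., & Cai, T. T. (2019). Semi-supervised inference: General theory and estimation of means. *Annals of Statistics*, *47*.

Zhang, C.-H. (2005). Estimation of sums of random variables: Examples and information bounds. *Annals of Statistics*, *33*.
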